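# Neyman-Pearson Classification When Only the Ordering Is Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neyman-Pearson (NP) oracle depends on the likelihood ratio only through the order in which it ranks observations. Plug-in theory nevertheless imposes smoothness, margin and detection conditions on the ratio itself. We assume instead that the ratio is an unknown nondecreasing function of a $\beta$-Hölder score on $[-1,1]^d$, and that this score has a bounded density under both classes. The link may have jumps and flat stretches, and the features need not have a density. Let $N$ be the smaller class sample size.

We construct a randomized plug-in classifier that runs in polynomial time and has no tuning parameter. With high probability it respects the type I error constraint at every level $\alpha$. Its excess type II error, averaged over $\alpha$, is at most of order $N^{-1/2}+N^{-2\beta/(2\beta+d)}$, up to logarithms.

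A second procedure, which is not computationally efficient, covers score classes of polynomial entropy. It controls the error on the worst set of levels of each given size, for levels bounded away from zero. When $d>\beta$, it also turns a detection condition into a faster rate at a prescribed level. For Hölder scores with a sufficiently large density bound, and with class 1 the smaller sample, we prove matching lower bounds, up to a logarithm when $d=\beta$ or $d=2\beta$.

**Keywords:** Neyman-Pearson paradigm, plug-in approach, unknown link, oracle inequality, minimax rate, anomaly detection

## 1. Introduction

In screening and fraud detection, a classifier must keep one kind of error below a level that the user chooses. This work asks how well such classifiers can be learned when only the ordering of the observations by risk is regular.

### 1.1 The Neyman-Pearson Paradigm

Let $P_0$ and $P_1$ be the class conditional distributions. A possibly randomized classifier is a function $\phi$ with values in $[0,1]$. Its type I and type II errors are $R_0(\phi)=P_0\phi$ and $R_1(\phi)=1-P_1\phi$. The oracle $\phi^*_\alpha$ minimizes $R_1$ subject to $R_0\le\alpha$. Following Rigollet and Tong (2011), we want a classifier $\hat\phi_\alpha$ that with high probability satisfies $R_0(\hat\phi_\alpha)\le\alpha$ and has a small excess type II error
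$$\mathcal E(\alpha)=R_1(\hat\phi_\alpha)-R_1(\phi^*_\alpha).$$

Empirical risk minimization under a relaxed constraint was studied by Cannon et al. (2002) and Scott and Nowak (2005). Kalan and Kpotufe (2024) determined the rates for VC classes up to logarithms.

Tong (2013) met the exact constraint with plug-in classifiers. He assumed $\beta$-Hölder densities, a class 0 density bounded below, and two conditions on the likelihood ratio near its threshold. The margin assumption bounds the probability of this neighborhood from above, and the detection condition bounds it from below. When both hold with exponent one, his rate is
$$(\log n/n)^{1/2}+(\log N/N)^{2\beta/(2\beta+d)},\tag{1}$$
where $n$ and $m$ are the class 0 and class 1 sample sizes and $N=\min(n,m)$. Later work treated high dimensions (Zhao et al., 2016), order statistic thresholds (Tong et al., 2018) and Gaussian models without sample splitting (Wang et al., 2021).

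### 1.2 Assumptions on the Ordering Alone

Tong (2013) observed that the density ratio and the regression function define the same oracle. So does every increasing transformation of the ratio, although such a transformation can destroy smoothness, the margin assumption and the detection condition.

We therefore assume that the ratio is some nondecreasing function, called the link, of a score $s$ in a Hölder ball. We also require $s(X)$ to have a bounded density. Some normalization of this kind is needed, because any smooth function can be shrunk into the ball without changing its ordering. The requirement restricts only the score. The ratio may be discontinuous, unbounded, or arbitrarily close to a constant.

Theorem 1 shows that, on average over $\alpha$, a polynomial time plug-in classifier attains the nonparametric term of (1) in this model, plus a term $N^{-1/2}\log N$. Theorems 2 and 3 describe how the error is distributed over levels. For $d>\beta$, $m\le n$ and a sufficiently large density bound, they give these minimax rates, all attained by a single procedure.

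| Criterion | Minimax excess type II error |
|---|---|
| Average over $\alpha\in(0,1)$ | $m^{-1/2}+m^{-2\beta/(2\beta+d)}$ |
| Worst level, weighted by $\alpha$ | $m^{-\beta/(\beta+d)}$ |
| A given level with detection exponent $\gamma$ | $m^{-\beta(1+\gamma)/(2\beta+\gamma\beta+\gamma d)}$ |

When $d=2\beta$, the first two rows hold up to a logarithm. In high dimensions the average rate is almost the square of the worst rate. In the last row, the detection condition speeds up learning without any margin assumption on the ratio.

The average of $\mathcal E$ is a loss of area under the ROC curve, so the closest earlier results concern ranking. Clémençon et al. (2008) obtained fast rates under noise conditions. Clémençon and Robbiano (2011) analyzed plug-in rules for a Hölder regression function with a margin assumption at every level. Linear scores with unknown links go back to Han (1987). The use of finite nets follows Mammen and Tsybakov (1999) and Audibert and Tsybakov (2007).

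Our plug-in estimate is computed by defensive forecasting (Vovk, 2007), with random rounding as in Kakade and Foster (2008). Handling an unknown link through calibration and orthogonality of residuals is an idea of Kalai and Sastry (2009), Gopalan et al. (2023) and Gollakota et al. (2023). Calibration against thresholds appears in Okoroafor et al. (2025). What we add is that the error of approximating the score enters quadratically on average over levels, whatever the link (Proposition 2 and Lemma 1). We also give a selection rule that exploits this at all scales at once.

### 1.3 Application to Anomaly Detection

Suppose that the chance of a transaction being fraudulent increases with a smooth risk index. It may stay flat over a long range and then jump, and the transactions may lie on an irregular, lower dimensional set. Our model covers this situation whenever the index has a bounded density under both classes. Our lower bounds hold even if the normal class is known exactly, so the rates are sharp in the regime $n\gg m$ of anomaly detection.

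Section 2 fixes notation. Section 3 studies the plug-in classifier. Section 4 gives upper and lower bounds across levels. A technical lemma is proved in the Appendix.

## 2. Notations and Definitions

We observe three independent i.i.d. samples: $\mathcal S_0$ and $\tilde{\mathcal S}_0$, each of size $n$ from $P_0$, and $\mathcal S_1$ of size $m$ from $P_1$. Assume $N\ge2$ and fix $\delta\in(0,1/2)$. Put
$$\mu=\frac{P_0+P_1}2,\qquad \nu=\frac{P_1-P_0}2,\qquad \eta=\frac{d\nu}{d\mu}\in[-1,1].$$
The likelihood ratio is $\ell=(1+\eta)/(1-\eta)$. Let $C^*_\alpha=\inf\{c\ge0:P_0(\ell>c)\le\alpha\}$. By the Neyman-Pearson Lemma, we may take $\phi^*_\alpha$ to have level exactly $\alpha$ and to maximize $P_1\phi-C^*_\alpha P_0\phi$.

A *score* is a measurable real function $f$. With an independent uniform variable $\xi$ on $[0,1]$, define
$$U_f(x,\xi)=\mu(f>f(x))+\xi\,\mu(f=f(x)),\qquad \phi^f_v(x)=\mathbb P_\xi\{U_f(x,\xi)\le v\}.$$
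The rank $U_f$ is uniform when $X\sim\mu$, so $\mu\phi^f_v=v$ for $v\in[0,1]$. Scores $f$ and $f'$ are *$t$-close* if $|U_f-U_{f'}|\le t$ everywhere. A randomized score is treated as a score on the space enlarged by its random inputs.

The *gain curve* of $f$ is
$$T_f(v)=\nu\phi^f_v\ \text{ on }[0,1],\qquad T_f(v)=v\ \text{ for }v<0,\qquad T_f(v)=1-v\ \text{ for }v>1.$$
It is a rotated ROC curve, and it is 1-Lipschitz. Let $T^*=T_\eta$. By the Neyman-Pearson Lemma, $T^*$ is concave and $\nu\phi\le T^*(\mu\phi)$ for every $\phi$. The *gap* of $f$ is $e_f=T^*-T_f\ge0$.

For a function $h$ on $\mathbb R$ and $w\in(0,1]$, let
$$\|h\|_w=\sup_{|A|=w}\frac1w\int_A|h|,\qquad \|h\|_0=\sup|h|.$$
These norms are translation invariant and nonincreasing in $w$. Functions of $\alpha$ are set to zero outside $(0,1)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameters named in the statement being proved.

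Let $\Sigma(\beta,L)$ be the ball of radius $L$ in the Hölder space of order $\beta$ on $[-1,1]^d$, where the norm includes the supremum of the function and of its derivatives.

**Condition 1** *The distributions $P_0$ and $P_1$ are supported in $[-1,1]^d$, and there is $s\in\Sigma(\beta,L)$ such that*

*i) $\eta=g\circ s$ holds $\mu$-almost everywhere for some nondecreasing $g$;*

*ii) under $\mu$, the variable $s(X)$ has a density bounded by $K$.*

Part i) implies $e_s=0$.

**Definition 1** *The detection condition holds at $\alpha$ with parameters $(\gamma,D)$ if $|C^*_{\alpha'}-C^*_\alpha|\le D|\alpha'-\alpha|^{1/\gamma}$ for all $\alpha'\in[\alpha/2,(1+\alpha)/2]$.*

If $\ell$ has no atom at $C^*_\alpha$, the detection condition of Tong (2013) implies this one for some $D$.

## 3. Plug-in Based on a Calibrated Estimate

We first reduce the problem to finding a score with a small gap, and then construct such a score.

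### 3.1 Thresholding a Score

**Definition 2** *Given a score $f$, order the pairs $(x,\xi)$ by decreasing $f(x)$, breaking ties by increasing $\xi$. Attach independent uniform variables to the points of $\tilde{\mathcal S}_0$. Let $d_n=\sqrt{\log(2/\delta)/(2n)}$. The classifier $\hat\phi_\alpha$ assigns $(x,\xi)$ to class 1 if the fraction of $\tilde{\mathcal S}_0$ that precedes or equals it is at most $\alpha-d_n$.*

**Proposition 1** *Let $P_0,P_1$ be arbitrary, let $f$ be independent of $\tilde{\mathcal S}_0$, and put $b=2d_n+1/n$. With probability at least $1-\delta$, we have $R_0(\hat\phi_\alpha)\le\alpha$ for all $\alpha$, and*
$$\int_0^1\mathcal E\le2\int_0^1e_f+b,\qquad \|\alpha\mathcal E(\alpha)\|_w\le4\|e_f\|_w+b\quad\text{for all }w\in[0,1].\tag{2}$$
*On the same event, for each $\alpha>b$ there is $v_\alpha$ with*
$$\alpha\mathcal E(\alpha)\le2e_f(v_\alpha)+b,\qquad |v_\alpha-\mu\phi^*_\alpha|\le(\|e_f\|_0+b)/\alpha.\tag{3}$$

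**Proof** The initial segments of the order are nested. By the Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990), with probability at least $1-\delta$ their empirical and true class 0 masses all differ by at most $d_n$. Almost surely there are no ties, so $\alpha-b<R_0(\hat\phi_\alpha)\le\alpha$.

The map $v\mapsto P_0\phi^f_v$ is nondecreasing and 2-Lipschitz. For $\alpha>b$, let $v_\alpha$ be the largest $v$ at which it equals $\alpha-b$. By nestedness, $\hat\phi_\alpha\ge\phi^f_{v_\alpha}$. Write $y=P_1\phi^*_\alpha$ and $E=y-P_1\phi^f_{v_\alpha}\ge\mathcal E(\alpha)$. Then $\mu\phi^*_\alpha-v_\alpha=(b+E)/2$.

With $\lambda=1-(b+E)/(\alpha+y)$, the classifier $\lambda\phi^*_\alpha$ has $\mu$-mass $v_\alpha$. Since $P_1=\mu+\nu$, its power satisfies $\lambda y\le y-E+e_f(v_\alpha)$. Rearranging gives
$$\alpha E\le(\alpha+y)e_f(v_\alpha)+yb,$$
which proves (3). The image of Lebesgue measure under $\alpha\mapsto v_\alpha$ has density at most 2, and $\alpha\mathcal E(\alpha)\le b$ for $\alpha\le b$. This proves the second bound in (2).

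The area under the ROC curve of $f$ is
$$\int_0^1(v+T_f)\,d(v-T_f)=\frac12+2\int_0^1T_f.$$
For $f=\eta$ this equals $\int_0^1P_1\phi^*_\alpha\,d\alpha$. Shifting the level by $b$ loses at most $b$ of area, which proves the first bound in (2). ■

### 3.2 The Plug-in Classifier

Draw independent fair signs $Y_1,\dots,Y_N$. Let $X_i$ be the $i$th point of $\mathcal S_1$ if $Y_i=1$, and of $\mathcal S_0$ otherwise. These pairs are i.i.d., with $X_i\sim\mu$ and $\mathbb E(Y_i\mid X_i)=\eta(X_i)$.

Take an equally spaced grid of $2^{\lceil\log_2N\rceil}$ points in $[-1,1]$, including the endpoints. Let $[z]$ be the unbiased random rounding of $z$ to its neighboring grid points. The feature vector $\Phi(x,z)$ has two groups of coordinates:

- $(1+|k|)^{-d/2}\cos(\pi k\cdot x/2)$ and $(1+|k|)^{-d/2}\sin(\pi k\cdot x/2)$, for $k\in\mathbb Z^d$ with $|k|:=\max_i|k_i|\le N^{1/d}$;
- $\mathbb P([z]\in B)$, for every dyadic block $B$ of grid points.

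There are $O(N)$ coordinates, and $\|\Phi\|^2\lesssim\log N$.

**Definition 3** *Set $W_0=0$. For $i=1,\dots,N$, let $G(z)=\langle W_{i-1},\Phi(x,z)\rangle$. Define $\hat\eta_i(x)=1$ if $G(1)\ge0$. Otherwise, define $\hat\eta_i(x)=-1$ if $G(-1)\le0$. In the remaining case, let $\hat\eta_i(x)$ be the zero of the piecewise linear function $G$ found by binary search on the grid. Then put*
$$W_i=W_{i-1}+\{Y_i-\hat\eta_i(X_i)\}\,\Phi(X_i,\hat\eta_i(X_i)).$$
*The plug-in classifier applies Definition 2 to the randomized score $[\hat\eta_I(x)]$, where $I$ is uniform on $\{1,\dots,N\}$ and is drawn afresh for each point.*

Fitting takes $O(N^2)$ operations, and each evaluation of the score takes $O(N)$. The construction does not use $\beta$, $L$, $K$ or $g$. Its analysis rests on the next proposition, in which the approximation error appears squared.

**Proposition 2** *Assume Condition 1 and let $X\sim\mu$, $H=\eta(X)$. Let $Z$ be a randomized score with finitely many values in $[-1,1]$, and let $f$ be a bounded function. Suppose that*
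$$\sup_c|\mathbb E(H-Z)\mathbb 1(Z\ge c)|\le\varepsilon_1,\qquad \mathbb E(H-Z)f(X)\le\varepsilon_2,$$
*with $\varepsilon_2\ge0$. Then $\int_0^1e_Z\le C(\varepsilon_1+\varepsilon_2+\|s-f\|_\infty^2)$, where $C$ depends only on $K$ and $L$.*

**Proof** Summation by parts shows that every nondecreasing $h$ satisfies
$$|\mathbb E(H-Z)h(Z)|\le3\|h\|_\infty\varepsilon_1.\tag{4}$$
Let $S=s(X)$, and let $F$ be its distribution function. Then $F$ is $K$-Lipschitz and $F(S)$ is uniform. Define $g^-(z)=\sup\{u\in[-L,L]:g(u)\le z\}$, with value $-L$ if the set is empty. If $H>z$ then $S\ge g^-(z)$, and if $H\le z$ then $S\le g^-(z)$. Hence
$$B:=\mathbb E(H-Z)\{F(S)-F(g^-(Z))\}$$
has a nonnegative integrand, which is at most $K(H-Z)(S-g^-(Z))$. By (4),
$$B\le K\big(3L\varepsilon_1+\varepsilon_2+\|s-f\|_\infty\,\mathbb E|H-Z|\big).\tag{5}$$

We next bound $\mathbb E|H-Z|$ in terms of $B$. Let $A_c$ be the event that $c$ lies strictly between $H$ and $Z$. On $A_c$, the number $g^-(c)$ lies between $S$ and $g^-(Z)$. A uniform variable $U$ satisfies $\mathbb E\,\mathbb 1_A|U-u|\ge\mathbb P(A)^2/4$ for every event $A$ and number $u$. Therefore
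$$B\ge\int_{-1}^1\mathbb E\,\mathbb 1_{A_c}|F(S)-F(g^-(c))|\,dc\ge\frac14\int_{-1}^1\mathbb P(A_c)^2dc\ge\frac18(\mathbb E|H-Z|)^2.$$
Substituting in (5) gives $B\lesssim\varepsilon_1+\varepsilon_2+\|s-f\|_\infty^2$.

Finally, put $V=1-U_Z$. Since $e_s=0$,
$$\int_0^1e_Z=\mathbb EH(F(S)-V)=\mathbb E(H-Z)F(S)+\mathbb EZ(F(S)-V)-\mathbb E(H-Z)V.$$
The first term is at most $B+3\varepsilon_1$ by (4). The second is nonpositive by the rearrangement inequality, because $V$ is uniform and comonotone with $Z$. The third contributes at most $3\varepsilon_1$, because $\mathbb E(V\mid H,Z)$ is a nondecreasing function of $Z$ alone. ■

**Theorem 1** *For any $P_0,P_1$, the plug-in classifier satisfies $R_0(\hat\phi_\alpha)\le\alpha$ for all $\alpha$ with probability at least $1-\delta$. Under Condition 1, with probability at least $1-2\delta$ it also satisfies*
$$\int_0^1\mathcal E(\alpha)\,d\alpha\le C\left\{\frac{\log N}{\sqrt N}+\Big(\frac{\log N}N\Big)^{\frac{2\beta}{2\beta+d}}\right\},$$
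*where $C$ depends only on $\beta,L,K,d,\delta$.*

**Proof** The first claim is part of Proposition 1. By construction, each increment $W_i-W_{i-1}$ has a nonpositive inner product with $W_{i-1}$. Hence $\|W_N\|^2\lesssim N\log N$. Let
$$\bar W=\sum_{i=1}^N\int(\eta-\hat\eta_i)\,\Phi(\cdot,\hat\eta_i)\,d\mu.$$
The difference $W_N-\bar W$ is a sum of martingale differences, so $\mathbb E\|W_N-\bar W\|^2\lesssim N\log N$. With probability at least $1-\delta$, therefore, $\|\bar W\|/N\lesssim\varepsilon:=\sqrt{\log N/N}$.

Fix data in this event. For every vector $\theta$,
$$\big|\mathbb E\{H-\hat\eta_I(X)\}\langle\theta,\Phi(X,\hat\eta_I(X))\rangle\big|\lesssim\varepsilon\|\theta\|.\tag{6}$$
Let $Z=[\hat\eta_I(X)]$, so that $|Z-\hat\eta_I(X)|\lesssim1/N$. The grid points in $[c,1]$ form a disjoint union of $O(\log N)$ dyadic blocks. By (6), we may take $\varepsilon_1\lesssim\varepsilon\sqrt{\log N}$ in Proposition 2.

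Extend $s$ to a function of period 4 in each coordinate, with a comparable Hölder norm. By Jackson's theorem (Nikol'skii, 1975), its de la Vallée Poussin mean $f$ of degree at most $R$ satisfies $\|s-f\|_\infty\lesssim R^{-\beta}$ for every $R\ge1$. In particular, the Fourier coefficients satisfy $\sum_{|k|\ge2^j}|s_k|^2\lesssim2^{-2j\beta}$, and $|f_k|\le|s_k|$.

Take $R=(N/\log N)^{1/(2\beta+d)}$, which is at most $N^{1/d}$ for $N\ge3$. Then $f=\langle\theta,\Phi\rangle$ with
$$\|\theta\|^2\lesssim1+\sum_{1\le2^j\le R}2^{j(d-2\beta)}\lesssim\log N+R^{d-2\beta}.$$
Since $\varepsilon=R^{-\beta-d/2}$, (6) allows $\varepsilon_2\lesssim\varepsilon\sqrt{\log N}+R^{-2\beta}$. Propositions 1 and 2 complete the proof. ■

## 4. Minimax Rates Across Levels

A small average leaves room for a few levels with large errors. We now determine how many such levels there can be and how large their errors are. The upper bound allows general score classes and does not require the model to be correct.

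### 4.1 Oracle Inequalities

Put $\tau_j=2^{-j}$ and $Q_f(r)=\sup_c\mu(|f-c|\le r)$.

**Condition 2** *We are given a class $\mathcal F$ of scores, constants $M,p>0$, numbers $r_0\ge r_1\ge\dots>0$, and finite sets of scores $\mathcal F_j$ with $\log|\mathcal F_j|\le M2^{jp}$. Each $s\in\mathcal F$ lies within $r_j$ of $\mathcal F_j$ in the supremum norm.*

A score $s\in\mathcal F$ is *spread* if $Q_s(r_j)\le\tau_j$ for all $j$. The classical entropy bounds (van der Vaart and Wellner, 1996, Section 2.7) give these examples:

- Under Condition 1, take $\mathcal F=\Sigma(\beta,L)$, $r_j=\tau_j/(2K)$ and $p=d/\beta$.
- For Hölder scores that satisfy only $Q_s(r)\le Kr^\kappa$, take $p=d/(\beta\kappa)$.
- For bounded, uniformly Lipschitz convex scores with a bounded density, take $p=d/2$.

We use two deterministic facts. First,
$$\|f-f'\|_\infty\le r\quad\Longrightarrow\quad f\text{ and }f'\text{ are }Q_f(2r)\text{-close},\tag{7}$$
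because both ranks of $x$ lie between $\mu(f>f(x)+2r)$ and $\mu(f\ge f(x)-2r)$. The second concerns the second difference $\Delta_tT(v)=2T(v)-T(v+t)-T(v-t)$.

**Lemma 1** *If $f$ and $f'$ are $t$-close, then for all $v$,*
$$e_{f'}(v)\le e_f(v+t)+e_f(v-t)+\Delta_tT^*(v).$$

**Proof** The left side vanishes outside $[0,1]$ and the right side is nonnegative, so let $v\in[0,1]$. Closeness gives $\phi^f_{v-t}\le\phi^{f'}_v\le\phi^f_{v+t}$. Hence the reflection $\chi=\phi^f_{v+t}+\phi^f_{v-t}-\phi^{f'}_v$ takes values in $[0,1]$.

Let $c\in[-1,1]$ be a supergradient of $T^*$ at $v$. For every real $u$ we have $T_f(u)-cu\le(\nu-c\mu)\phi^f_u$, with equality on $[0,1]$. Therefore
$$T_f(v+t)+T_f(v-t)-T_{f'}(v)-cv\le(\nu-c\mu)\chi\le T^*(\mu\chi)-c\,\mu\chi\le T^*(v)-cv.$$
Rearranging gives the claim. ■

The measure $\Gamma=-(T^*)''$ has total mass 2, and
$$\Delta_tT^*(v)=\int(t-|v-y|)_+\,\Gamma(dy)\le\tfrac14\Delta_{4t}T^*(v).\tag{8}$$
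Thus moving optimal ranks by $t$ may cost order $t$ at one level, but it costs only order $t^2$ on average.

We now define the procedure. Let $\hat P_0$ and $\hat P_1$ be the empirical measures of the first $N$ points of $\mathcal S_0$ and $\mathcal S_1$. Compute $\hat\mu$, $\hat\nu$, $\hat T_f$ and $\hat Q_f$ from them. With the absolute constants $C_0,C_1$ of Lemma 2 in the Appendix, put
$$h_j=M2^{jp}+j+\log(e/\delta),\qquad J=\max\{j\ge0:N\tau_j\ge C_0h_j\},$$
$$\sigma_j(w)=\frac{C_1}{\sqrt N}\sum_{i=0}^j\sqrt{h_i\tau_i\min(1,\tau_i/w)},\qquad t_j=48\tau_j,\qquad \mathcal M_jT=T+\tfrac12\Delta_{4t_j}T.$$
The minimum is read as 1 when $w=0$.

**Definition 4** *A candidate is a tuple $\mathbf f=(f_0,\dots,f_J)\in\prod_j\mathcal F_j$ with $\|f_j-f_i\|_\infty\le2r_j$ for $j<i$ and $\hat Q_{f_j}(r_j)\le5\tau_j$ for all $j$. Let $\hat{\mathbf f}$ minimize, over candidates $\mathbf f$,*
$$\max_{\mathbf f'}\ \max_{j\le J}\ \sup_{w\in[0,1]}\Big\{\big\|(\hat T_{f'_j}-\mathcal M_j\hat T_{f_j})_+\big\|_w-4\sigma_j(w)\Big\},\tag{9}$$
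*where $\mathbf f'$ also ranges over candidates. Apply Definition 2 to $\hat f_J$. If $J$ is undefined or there is no candidate, use a constant score.*

The operator $\mathcal M_j$ grants each candidate an allowance for the curvature of its own gain curve. This lets the procedure adapt to the link.

With $\bar w=\max(w,N^{-1/(1+p)})$, define
$$\psi_N(w)=\begin{cases}N^{-1/2},&p\le1,\\ (N\bar w^{\,p-1})^{-1/2},&1\le p\le2,\\ (N^2\bar w^{\,p})^{-1/(2+p)},&p\ge2.\end{cases}$$

**Theorem 2** *Assume Condition 2. Let $P_0,P_1$ be arbitrary, let $s\in\mathcal F$ be spread, and put $\varepsilon_s=\sup_ve_s(v)$. With probability at least $1-2\delta$, the classifiers of Definition 4 satisfy $R_0(\hat\phi_\alpha)\le\alpha$ for all $\alpha$, together with the following bounds.*

*i) For all $w\in[0,1]$, $\ \|\alpha\mathcal E(\alpha)\|_w\le C\{\varepsilon_s+\psi_N(w)\}$.*

*ii) $\int_0^1\mathcal E\le C\{\varepsilon_s+\psi_N(1)\}$.*

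*iii) If $p>1$, then at every $\alpha$ where the detection condition holds with parameters $(\gamma,D)$,*
$$\mathcal E(\alpha)\le C'\big\{\varepsilon_s+N^{-\frac{1+\gamma}{2+\gamma+\gamma p}}\big\}.$$

*Here $C$ depends only on $M,p,\delta$, and $C'$ depends also on $\alpha,\gamma,D$. If $p\in\{1,2\}$, then $\psi_N$ is to be multiplied by $\log N$.*

**Proof** We may assume that $N$ is large enough for $J$ to be defined. Then $\tau_J\asymp N^{-1/(1+p)}$. Work on the events of Lemma 2 and Proposition 1.

Choose $f^\circ_j\in\mathcal F_j$ within $r_j$ of $s$. Then $Q_{f^\circ_j}(r_j)\le Q_s(2r_j)\le2\tau_j$, so $\mathbf f^\circ$ is a candidate by Lemma 2 i). Fix $j\le J$ and write $t=t_j$, $u=4t$, $T^\circ=T_{f^\circ_j}$ and $e^\circ=e_{f^\circ_j}$. By (7), $s$ and $f^\circ_j$ are $t$-close. Lemma 1 and (8) give
$$e^\circ\le2\varepsilon_s+\tfrac14\Delta_uT^*.\tag{10}$$

Every score $f$ satisfies the identity
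$$(T^*-\mathcal M_jT_f)(v)=2e_f(v)-\tfrac12\{e_f(v+u)+e_f(v-u)\}-\tfrac12\Delta_uT^*(v).\tag{11}$$
By (10) and (11), $T^*-\mathcal M_jT^\circ\le4\varepsilon_s$. By Lemma 2 iii), exchanging empirical and true curves in (9) changes the norm by at most $4\sigma_j(w)$. Since every gain curve lies below $T^*$, the criterion at $\mathbf f^\circ$ is at most $4\varepsilon_s$. The same therefore holds at $\hat{\mathbf f}$. Taking $\mathbf f'=\mathbf f^\circ$ shows that $\zeta=(T^\circ-\mathcal M_jT_{\hat f_j})_+$ satisfies
$$\|\zeta\|_w\le4\varepsilon_s+8\sigma_j(w)\quad\text{for all }w.$$

Let $e=e_{\hat f_j}$. Since $T^*-\mathcal M_jT_{\hat f_j}\le\zeta+e^\circ$, (10) and (11) give
$$e(v)\le\tfrac14\{e(v+u)+e(v-u)\}+G(v),\qquad G=\tfrac12\zeta+\varepsilon_s+\tfrac38\Delta_uT^*.$$
The function $e$ is bounded, so iteration yields $e(v)\le\sum_{k\in\mathbb Z}2^{1-|k|}G(v+ku)$.

By Lemma 2 ii), $\hat f_j$ and $\hat f_J$ are $t$-close, so Lemma 1 applies to this pair. For $|z|\le u$, we also have
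$$\sum_k2^{-|k|}(u-|v+z+ku-y|)_+\le4u\,2^{-|v-y|/u}.$$
Combining these facts with (8), we obtain
$$e_{\hat f_J}(v)\le\zeta_j(v)+C\,\Omega_u(v),\qquad \Omega_u(v)=u\int2^{-|v-y|/u}\,\Gamma(dy).\tag{12}$$
Here $\zeta_j$ is a combination of translates of $\zeta+\varepsilon_s$ with summable weights, so $\|\zeta_j\|_w\lesssim\varepsilon_s+\sigma_j(w)$ for all $w$.

*Parts i) and ii).* We have $\sup\Omega_u\le2u$ and $\int\Omega_u\lesssim u^2$. Since (12) holds for every $j$,
$$\|e_{\hat f_J}\|_w\lesssim\varepsilon_s+\min_{j\le J}\{\tau_j\min(1,\tau_j/w)+\sigma_j(w)\}.$$
The right side is constant for $w\le\tau_J$, so let $w\ge\tau_J$. As $h_i\lesssim\tau_i^{-p}$,
$$\sqrt N\sigma_j(w)\lesssim\sum_{\tau_i>w}\tau_i^{(1-p)/2}+w^{-1/2}\sum_{\tau_j\le\tau_i\le w}\tau_i^{1-p/2}.$$

If $p\le2$, take $j=J$. Then $\sigma_J(w)\lesssim\psi_N(w)$, with a factor $\log N$ when $p\in\{1,2\}$. Also
$$\tau_J^2/w\le\tau_J^{(1+p)/2}w^{(1-p)/2}\lesssim\psi_N(w).$$
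If $p>2$, take $\tau_j\asymp(w/N)^{1/(2+p)}$ in $[\tau_J,w]$. Both terms are then $O(\psi_N(w))$. Since $b\lesssim N^{-1/2}\le\psi_N(w)$, (2) gives i) and ii).

*Part iii).* Let $v^*=\mu\phi^*_\alpha$. For every $\alpha'$, the number $(C^*_{\alpha'}-1)/(C^*_{\alpha'}+1)$ is a supergradient of $T^*$ at $\mu\phi^*_{\alpha'}$. Moreover, $|\mu\phi^*_{\alpha'}-v^*|\ge|\alpha'-\alpha|/2$. The detection condition thus gives $\Gamma((v^*-x,v^*+x))\lesssim x^{1/\gamma}$ for small $x$. This extends to all $x>0$ because $\Gamma$ has mass 2. Hence $\Omega_u(v^*)\lesssim u^{1+1/\gamma}$.

Choose $j\le J$ with $\tau_j\asymp N^{-1/(1+p+2/\gamma)}$. Since $p>1$,
$$b+\sigma_j(0)\lesssim N^{-1/2}\tau_j^{(1-p)/2}\asymp\tau_j^{1+1/\gamma}.$$
In particular, (12) gives $\|e_{\hat f_J}\|_0\lesssim\varepsilon_s+\tau_j$. We may assume $\alpha>b$, since otherwise $N$ is bounded.

If $\varepsilon_s>\tau_j$, the claim follows from (3). Otherwise (3) gives $|v_\alpha-v^*|\lesssim u$, and so $\Omega_u(v_\alpha)\lesssim\Omega_u(v^*)$. Then (3) and (12) give $\mathcal E(\alpha)\lesssim\varepsilon_s+\tau_j^{1+1/\gamma}$, as claimed. ■

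Under Condition 1, $\varepsilon_s=0$. Part i) then implies that $\mathcal E(\alpha)\le C\psi_N(w)/\alpha$ outside a set of levels of measure $w$, for all $w$ at once (with the logarithmic factor when $p\in\{1,2\}$). The proof also shows that the detection condition bounds the curvature $\Gamma$ near one level. The total curvature is always 2, which is why the average needs no such condition.

### 4.2 Lower Bounds

In this subsection a procedure is any jointly measurable family $(\hat\phi_\alpha)$ computed from $\mathcal S_1$ and exact knowledge of $P_0$. Its classifiers need not be nested.

**Theorem 3** *Let $p=d/\beta$ and $K\ge K_0(\beta,L,d)$. The following statements hold for every procedure and every $m$.*

*i) For each $w\in[0,1]$, there is a pair satisfying Condition 1 under which, with probability at least $1/3$, either $R_0(\hat\phi_\alpha)>\alpha$ for some $\alpha$, or $\|\alpha\mathcal E(\alpha)\|_w\ge c\,\psi_m(w)$. For $w=1$, the same holds with $\int_0^1\mathcal E$ in place of the norm.*

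*ii) Let $p>1$, $\alpha\in(0,1)$ and $\gamma,D>0$. There is a pair satisfying Condition 1 and the detection condition at $\alpha$ under which, with probability at least $1/3$, either $R_0(\hat\phi_\alpha)>\alpha$ or $\mathcal E(\alpha)\ge c'm^{-(1+\gamma)/(2+\gamma+\gamma p)}$.*

*The constant $c>0$ depends only on $\beta,d$, and $c'>0$ depends also on $\alpha,\gamma,D$.*

**Proof** Let $k\ge1$ be a power of 5, and let $t,a>0$ satisfy
$$kt\le1/40,\qquad ka\le1/4,\qquad ma^2kt^{1+p}\le5^{-d}/4000.\tag{13}$$
Let $q$ be the largest power of 5 with $t\le q^{-\beta}$. Then $q^d\ge5^{-d}t^{-p}$.

*Scores.* For $|x_1|\ge1/2$, put $y=(2|x_1|-1,x_2,\dots,x_d)$. Using a fixed smooth cutoff, let $s_0$ equal $x_1$ for $|x_1|\le1/4$ and $5kty_1$ for $|x_1|\ge1/2$. Let $\omega$ be smooth, supported in $(0,1)^d$, and equal to 1 on $[2/5,3/5]^d$. For signs $\sigma_j$ indexed by $j\in\{0,\dots,q-1\}^d$, define
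$$s_\sigma(x)=s_0(x)+t\,\mathrm{sign}(x_1)\sum_j\sigma_j\,\omega(qy-j),$$
where the sum is zero for $|x_1|<1/2$. The Hölder norms of these functions are bounded in terms of $\beta$ and $d$. So $\kappa s_\sigma\in\Sigma(\beta,L)$ for some $\kappa=\kappa(\beta,L,d)>0$.

*The class 0 distribution.* Let $\mathcal Y$ be the set of $y\in[0,1]^d$ for which $ky_1,qy_1,\dots,qy_d$ all have fractional parts in $[2/5,3/5)$. This fixes at most $d+1$ digits in base 5, so $|\mathcal Y|\ge5^{-d-1}$. Block $l$ consists of the points $x$ with $y\in\mathcal Y$ and $l\le ky_1<l+1$. The nonempty blocks have equal volumes, and their number $k'$ is $k$ or $k/5$.

On block $l$, we have $s_0\in[(5l+2)t,(5l+3)t]$ and $s_\sigma=s_0\pm t$. The sign divides the block into an upper and a lower half. Reflection in $x_1$ exchanges the halves, so they have equal volume for every $\sigma$.

Given $\pi\in(0,1-3kt)$, let $P_0$ spread the following masses uniformly:

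- $2t$ on each nonempty block $l$, and $t$ on its companion slab $\{(5l+2)t\le x_1\le(5l+3)t\}$;
- $\pi$ on the top slab $\{1/8\le x_1\le1/4\}$;
- the remainder on the bottom slab $\{-1/4\le x_1\le-1/8\}$.

Under $P_0$, the density of $s_\sigma(X)$ is at most 8.

*The class 1 distributions.* Number the nonempty blocks $i=1,\dots,k'$ in increasing order. Define the ratio $\ell_\sigma$ to be $c_0+2ia-a$ on the lower half of block $i$, $c_0+2ia$ on its slab, and $c_0+2ia+a$ on its upper half. Give the bottom slab the smallest of these values and the top slab the largest.

Choose $c_0$ so that $P_0\ell_\sigma=1$. It does not depend on $\sigma$. By (13), $\ell_\sigma\in[1/2,3/2]$. The ratio is almost everywhere a nondecreasing function of $s_\sigma$, so Condition 1 holds with $K_0=10/\kappa$.

*The testing bound.* Let $A_i$ be the interval of levels whose oracle threshold falls in the slab of block $i$. It has length $t$ and does not depend on $\sigma$. If $\alpha\in A_i$ and $R_0(\hat\phi_\alpha)\le\alpha$, then
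$$\mathcal E(\alpha)\ge P_0\{(\ell_\sigma-C^*_\alpha)(\phi^*_\alpha-\hat\phi_\alpha)\}\ge2at\,\rho_\sigma(\alpha).\tag{14}$$
Here $\rho_\sigma(\alpha)\in[0,1]$ is the mean, over block $i$, of the absolute difference between $\hat\phi_\alpha$ and the indicator of the upper half.

Changing one sign changes $\ell_\sigma$ by $2a$ on a set of $P_0$-mass at most $10ktq^{-d}$. The Kullback-Leibler divergence between the two laws of $\mathcal S_1$ is thus at most $80ma^2ktq^{-d}\le1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$.

We now use Assouad's argument (Tsybakov, 2009). At each point of a block, pair the two sign vectors that differ only in the sign governing that point. This shows that $\mathbb E\rho_\sigma(\alpha)$, averaged over $\sigma$, is at least $0.45$. Let $\bar\rho_\sigma$ be the average of $\rho_\sigma$ under any fixed probability measure on $A=\bigcup_iA_i$. For some $\sigma$,
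$$\mathbb P(\bar\rho_\sigma\ge0.1)\ge0.35/0.9>1/3.\tag{15}$$

*Part i).* Take $\pi=1/4$, so that $A\subset[1/4,1/2]$, and use the uniform measure on $A$. Put $\bar w=\max(w,m^{-1/(1+p)})$, and let $c_1$ be a small constant.

- If $p\ge2$, let $t_0=(\bar w/m)^{1/(2+p)}\le\bar w$. Let $k$ be the largest power of 5 not exceeding $\bar w/t_0$, and take $t=t_0/40$ and $a=c_1/k$.
- If $1\le p<2$, take $k=1$, $t=\bar w/40$ and $a=c_1(m\bar w^{1+p})^{-1/2}$.
- If $p<1$, take $k=1$, $t=1/40$ and $a=c_1m^{-1/2}$.

In each case (13) holds, $|A|\gtrsim w$, and $at\asymp\psi_m(w)$. Since $\|h\|_w$ is at least $\min(1,|A|/w)$ times the mean of $|h|$ over $A$, the claim follows from (14) and (15).

*Part ii).* Take $k=1$, $t=c_1m^{-1/(1+p+2/\gamma)}$, $a=c_1t^{1/\gamma}$ and $\pi=\alpha-3t/2$. For small $c_1$, (13) holds and $\alpha$ is the midpoint of $A_1$. The difference $|C^*_{\alpha'}-C^*_\alpha|$ vanishes for $|\alpha'-\alpha|<t/2$ and never exceeds $a$. The detection condition therefore holds if $c_12^{1/\gamma}\le D$. Apply (14) and (15) with the point mass at $\alpha$. ■

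When $m\le n$ and $K\ge K_0$, the bounds of Theorem 2 are therefore sharp under Condition 1, apart from the logarithm at $p\in\{1,2\}$. Theorem 1 is sharp up to logarithms. In the hardest examples the class 0 density is not bounded below. They do not rule out faster rates at a single level under the stronger assumptions of Tong (2013). We do not know whether all the bounds of Theorem 2 can be attained in polynomial time.

## Appendix A. A Technical Lemma

We use two standard inequalities. Let $\mathcal G$ be a class with $|g|\le B$ and $Pg^2\le V$ for all its members, and let $Z=\sup_{\mathcal G}|(\hat P-P)g|$ for a sample of size $N$. Talagrand's inequality (Bousquet, 2002) gives, with probability at least $1-e^{-x}$,
$$Z\lesssim\mathbb EZ+\sqrt{Vx/N}+Bx/N.$$
Suppose also that $B=1$, that $V=4t$ with $t\le1$, and that the $L_2(P)$ bracketing numbers are $O(1+\epsilon^{-2})$. Then Lemma 3.4.2 of van der Vaart and Wellner (1996) gives
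$$\mathbb EZ\lesssim\sqrt{t\log(e/t)/N}+\log(e/t)/N.$$

**Lemma 2** *There are absolute constants $C_0,C_1$ such that, under Condition 2, the following hold with probability at least $1-\delta$ for all $j\le J$.*

*i) For $f\in\mathcal F_j$, $Q_f(r_j)\le2\tau_j$ implies $\hat Q_f(r_j)\le5\tau_j$, and $\hat Q_f(r_j)\le5\tau_j$ implies $Q_f(r_j)\le12\tau_j$.*

*ii) For every candidate, $f_j$ and $f_i$ are $t_j$-close whenever $i\ge j$.*

*iii) For every candidate and every $w\in[0,1]$, $\|\hat T_{f_j}-T_{f_j}\|_w\le\sigma_j(w)$.*

**Proof** For $f\in\mathcal F_j$ and $0\le l<2^j$, the function $\phi^f_{(l+1)\tau_j}-\phi^f_{l\tau_j}$ has $\mu$-mean $\tau_j$. By Chernoff's bound, its $\hat\mu$-mean lies in $[\tau_j/2,3\tau_j/2]$ except with probability $2e^{-N\tau_j/6}$. For large $C_0$, all these events hold together with probability at least $1-\delta/2$.

A set $\{|f-c|\le r_j\}$ corresponds to an interval of ranks whose length is its $\mu$-mass. If this length is at most $2\tau_j$, the interval meets at most 3 of the cells $(l\tau_j,(l+1)\tau_j]$. If it exceeds $12\tau_j$, the interior of the interval contains at least 11 cells. This proves i). Part ii) follows from (7), since $Q_{f_j}(4r_j)\le4Q_{f_j}(r_j)\le48\tau_j$.

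For iii), note that $\phi^f_v$ is a threshold rule in $f$, so $\hat\nu\phi^f_v=\hat T_f(\hat\mu\phi^f_v)$. Since $\hat T_f$ is 1-Lipschitz, for $v\in[0,1]$ we have
$$|\hat T_f(v)-T_f(v)|\le|(\hat P_0-P_0)\phi^f_v|+|(\hat P_1-P_1)\phi^f_v|.\tag{16}$$
Outside $[0,1]$ the two curves agree.

Let $\mathcal F_{-1}=\{0\}$. Fix $i\le J$, $P\in\{P_0,P_1\}$ and $t=\min(1,96\tau_i)$. Fix also a $t$-close pair $(f,f')\in\mathcal F_{i-1}\times\mathcal F_i$, noting that closeness does not depend on the data. The functions $g_v=\phi^{f'}_v-\phi^f_v$ satisfy $|g_v|\le\phi^f_{v+t}-\phi^f_{v-t}$. Hence $P|g_v|\le4t$, and $\int|g_v(x)|\,dv\le2t$ for every $x$. Both families are monotone in $v$, so $\{g_v\}$ has bracketing numbers $O(1+\epsilon^{-2})$. As $N\tau_i\ge i+1$,
$$\mathbb E\sup_v|(\hat P-P)g_v|\lesssim\sqrt{(i+1)\tau_i/N}.$$

For $w>0$, the norm $\|(\hat P-P)g_v\|_w$ in the variable $v$ is the supremum of $\hat P-P$ over the functions
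$$\frac1w\int_A\epsilon(v)g_v\,dv,\qquad |A|=w,\quad|\epsilon|\le1.$$
These functions are bounded by $B=\min(1,2t/w)$ and have second moments at most $4tB$. For $w=0$, the same holds for the functions $g_v$ with $B=1$. Apply Talagrand's inequality with $x$ a large multiple of $h_i$. Since $h_i\lesssim N\tau_i$, it gives
$$\|(\hat P-P)g_v\|_w\lesssim\sqrt{(i+1)\tau_i/N}+\sqrt{h_i\tau_i\min(1,\tau_i/w)/N}.\tag{17}$$
By a union bound, with probability at least $1-\delta/2$ this holds for all $i$, all such pairs, both classes and all $w\in\{0,\tau_0,\dots,\tau_i\}$. Monotonicity in $w$ extends it to every $w$, at the cost of a factor $\sqrt2$.

For a candidate, put $f_{-1}=0$. By ii), each pair $(f_{i-1},f_i)$ is among those covered by (17). Also $(\hat P-P)\phi^{f_{-1}}_v=0$, because this function is constant in $x$. Sum (17) over $i\le j$. The first terms add up to $O(N^{-1/2})$, which the term $i=0$ of $\sigma_j(w)$ absorbs. Together with (16), this proves iii). ■
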